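\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{S}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\hw}{\widehat w}
\newcommand{\hv}{\widehat v}
\newcommand{\he}{\widehat e}
\newcommand{\tw}{\widetilde w}
\newcommand{\Lm}{L_{\max}}

\title{AsySQN Revisited: A Short Convergence Proof for\\ Asynchronous Vertical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical federated learning (VFL), each party holds one block of the features and updates the matching block of the model. The AsySQN framework of Zhang et al.\ lets the parties do so asynchronously, along SGD, SVRG or SAGA directions scaled by quasi-Newton matrices. However, its analysis for strongly convex problems takes five lemmas and a Lyapunov function, and it relies on bounded gradients throughout. We derive all three convergence theorems from two short lemmas, by measuring the progress of each epoch at the worst point read during that epoch. The proof recovers the original step sizes and epoch counts, after corrections to the statements that we explain with examples. For SVRG and SAGA it gives more: a linear rate with no gradient bound, at a step size independent of the target accuracy.
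\end{abstract}

\section{Introduction}
Vertical federated learning trains one model on data whose features are divided among several parties. The parties run at different speeds, so it is useful to let each update its own block from stale information about the others. \citet{zhang2021a} proposed three such algorithms, AsySQN-SGD, -SVRG and -SAGA. Their main theoretical result is that, on strongly convex problems, the first reaches accuracy $\epsilon$ in $\bO(\frac1\epsilon\log\frac1\epsilon)$ epochs and the other two in $\bO(\log\frac1\epsilon)$ epochs.

The closest analyses are those of \citet{gu2020} and \citet{zhang2021b}, which follow the same plan without the quasi-Newton matrices. Parts of the problem have also been treated separately. \citet{sun2017} study delayed block updates with exact gradients, and \citet{cai2022} study cyclic block updates with variance reduction. For updates of the whole vector, \citet{stich2019} and \citet{gorbunov2020} handle delayed stochastic gradients, and \citet{zhu2026} give a short analysis of SAGA. None of these five works covers the combination that AsySQN requires.

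The length of the original proof comes from the variance-reduced estimators. Their second moments at stale points are bounded through earlier second moments, and this recursion is cut off by a uniform gradient bound. For SAGA, the gradient table is also expanded over its last update times and passed to a Lyapunov function. The cut-off leaves an additive error, so the conditions on the step size involve $\epsilon$.

We avoid the recursion. The descent over one epoch can be measured at any nearby point, which we call the anchor. If the anchor is the \emph{worst point read in the epoch}, the descent dominates the suboptimality of every stale point in that epoch. These suboptimalities in turn control the variance. Our contributions are the following.
\begin{itemize}
\item We prove the three convergence theorems from two lemmas (Appendices A--C), and check that the original step sizes and epoch counts follow (Appendix D). Section~\ref{sec:orig} lists the corrections made to the original statements.
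\item For AsySQN-SVRG and -SAGA, we obtain linear convergence at a fixed step size without bounded gradients.
\end{itemize}

Apart from the choice of anchor, which we have not seen elsewhere, the tools are known. With the anchor at the start of the epoch, Lemma~\ref{lem:epoch} is essentially the first step of \citet{gu2020} and \citet{zhang2021a}, with one more negative term kept. Splitting a delay error into mean and noise and summing with geometric weights follows \citet{stich2019}. The variance bound is the block form of that of \citet{johnson2013}, and the table recursion is that of \citet{defazio2014}. All of these steps are proved below.

\section{Methodology}
This section recalls the problem and the algorithms of \citet{zhang2021a}.

\subsection{Problem Formulation}
There are $q\ge2$ parties and $n\ge2$ samples, and the problem is
\begin{equation}
\min_{w\in\mathbb{R}^d} f(w):=\frac1n\sum_{i=1}^n f_i(w).\tag{P}
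\end{equation}
Party $\ell$ owns the $\ell$-th block of $w$. We split $I_d=[U_1,\dots,U_q]$ accordingly and write $\nabla_\ell=U_\ell^\top\nabla$. In VFL, $f_i$ is a regularized loss of a linear model, but we do not use this form. Let $w^*$ be the minimizer, and for a random point $w$ put $e(w)=\E f(w)-f(w^*)$.

\subsection{AsySQN Framework}
At global iteration $t=0,1,\dots$, party $\psi(t)$ reads a possibly stale point $\hw_t$. It draws a fresh batch $\I_t$ of $b$ independent uniform indices, forms an estimator $\hv_t$ of $\nabla_{\psi(t)}f(\hw_t)$, and sets
\begin{equation}
w_{t+1}=w_t+\Delta_t,\qquad \Delta_t=-\gamma\,U_{\psi(t)}H_t\hv_t .
\end{equation}
Here $\gamma>0$ is the step size and $H_t$ is the party's inverse Hessian approximation.

\subsection{AsySQN-Type Algorithms}
Let $\ell=\psi(t)$. \textbf{AsySQN-SGD} takes $\hv_t=\frac1b\sum_{i\in\I_t}\nabla_\ell f_i(\hw_t)$. The other two algorithms take
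\begin{equation}\label{eq:vr}
\hv_t=\frac1b\sum_{i\in\I_t}\big(\nabla_\ell f_i(\hw_t)-\nabla_\ell f_i(\tw_{t,i})\big)+\frac1n\sum_{i=1}^n\nabla_\ell f_i(\tw_{t,i})
\end{equation}
and differ in the reference points $\tw_{t,i}$.

\smallskip\noindent\textbf{AsySQN-SVRG:} The $s$-th inner loop is a separate run, started by all parties from $w_0=w^s$, with $\tw_{t,i}=w^s$. Its last iterate is $w^{s+1}$.

\smallskip\noindent\textbf{AsySQN-SAGA:} $\tw_{t,i}$ is the point read at the last earlier iteration of party $\ell$ whose batch contained $i$, or $w_0$ if there is none.

\section{Convergence Analysis}
\subsection{Preliminaries}
\begin{assumption}\label{as:1}
Every $f_i$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}
Every $\nabla f_i$ is $L$-Lipschitz, and every $\nabla_\ell f_i$ is $\Lm$-Lipschitz in the $\ell$-th block. Without loss of generality $\mu\le\Lm\le L$.
\end{assumption}
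\begin{assumption}\label{as:H}
$H_t$ is symmetric, is determined before $\I_t$ is drawn, and satisfies $\sigma_1I\preceq H_t\preceq\sigma_2I$ with $\sigma_1>0$.
\end{assumption}
\begin{assumption}
$\hw_t=w_t-\sum_{u\in D(t)}\Delta_u$ for a set of iterations $D(t)\subseteq[t-\tau,t)$.
\end{assumption}
\begin{assumption}\label{as:5}
Any $\eta$ consecutive iterations visit every party. In particular $q\le\eta$.
\end{assumption}
The integers $\tau,\eta$ are the $\tau_1,\eta_1$ of \citet{zhang2021a}. As in their proofs, the schedule $(\psi(t),D(t))_t$ is arbitrary but nonrandom. A random schedule independent of the batches is covered by conditioning on it.

\begin{definition}
Let $t_0=0$. The \emph{epoch} $K_k=[t_k,t_{k+1})$ is the shortest interval starting at $t_k$ that visits every party. We write $e_k=e(w_{t_k})$ for the error after $k$ epochs.
\end{definition}

We use the abbreviations
\[
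h=\gamma\sigma_2,\qquad r=\frac{\gamma\mu\sigma_1}{2},\qquad
\bar L=\Lm+\gamma L^2(\sigma_1\eta^2+\sigma_2\tau^2),\qquad
z=\frac{4h^2L\Lm\eta}{b},
\]
and two bounds on the step size, the first for SGD and the second for SVRG and SAGA:
\begin{align}
h\bar L&\le 1/2,\label{eq:S1}\\
hL(\eta+\tau)&\le 1/8.\label{eq:S2}
\end{align}

\subsection{Convergence Analyses}
Assumptions \ref{as:1}--\ref{as:5} are in force from now on.

\begin{theorem}\label{thm:sgd}
For AsySQN-SGD, assume \eqref{eq:S1} and $\frac1n\sum_i\|\nabla_\ell f_i(\hw_t)-\nabla_\ell f(\hw_t)\|^2\le G$ for all $t$ and $\ell$. Then after $\upsilon$ epochs
\[
e_\upsilon\le(1-r)^\upsilon e_0+\frac{\gamma\sigma_2^2\eta\bar LG}{\mu\sigma_1b}.
\]
If the last term is at most $\epsilon/2$, then $e_\upsilon\le\epsilon$ for all $\upsilon\ge\frac{2}{\gamma\mu\sigma_1}\log\frac{2e_0}{\epsilon}$.
\end{theorem}

\begin{theorem}\label{thm:svrg}
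For AsySQN-SVRG, assume \eqref{eq:S2} and $z\le r/4$. If every inner loop has at least $\frac{\log0.25}{\log(1-r+z)}$ epochs, then $e(w^S)\le(3/4)^Se(w^0)$.
\end{theorem}

\begin{theorem}\label{thm:saga}
For AsySQN-SAGA, assume \eqref{eq:S2} and let $p=1-(1-\frac1n)^b$. If $\rho\in(1-p,1)$ satisfies
\begin{equation}\label{eq:saga}
z\Big(1+\frac{p}{\rho-1+p}\Big)\le\rho-1+r,
\end{equation}
then $e_\upsilon\le\big(1+\frac{z}{\rho-1+p}\big)\rho^\upsilon e_0$.
\end{theorem}

\begin{remark}
A step size of order $\epsilon$ gives $\bO(\frac1\epsilon\log\frac1\epsilon)$ epochs for AsySQN-SGD. For the other two algorithms take
\[
\gamma=\min\Big\{\frac1{8\sigma_2L(\eta+\tau)},\ \frac{b\mu\sigma_1}{48\sigma_2^2L\Lm\eta}\Big\},
\]
so that $z\le r/6$. Then Theorem~\ref{thm:svrg} applies, and so does Theorem~\ref{thm:saga} with $\rho=1-\frac12\min\{r,p\}$. Both give $\bO(\log\frac1\epsilon)$ epochs, with constants independent of $\epsilon$.
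\end{remark}

\subsection{Relation to the Original Statements}\label{sec:orig}
Besides the misprints noted in Appendix D, three points in \citet{zhang2021a} need correction.

\smallskip\noindent\textbf{Bounded gradients:} Their hypothesis $\|\nabla_\ell f_i\|^2\le G$ cannot hold on all of $\mathbb{R}^d$ for strongly convex $f_i$. We read it as a bound at the iterates and the points read. It then implies the variance bound in Theorem~\ref{thm:sgd}.

\smallskip\noindent\textbf{Dependence of $H_t$ on the batch:} All three original proofs take $H_t$ outside the expectation over $\I_t$. This needs Assumption~\ref{as:H}, which is the usual one \citep[AS.4]{wang2017}. The wording of their assumption lets $H_t$ depend on $\I_t$, and then the SGD and SVRG theorems are false. To see this, let each party solve a copy of a scalar problem, with $n=2$, $b=1$, $\tau=0$ and any small $\gamma$.
\begin{itemize}
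\item Take $f_{1,2}=\frac12(w\mp1)^2$, with $H_t=2$ if index $1$ is drawn and $H_t=1$ otherwise. SGD started in $[-1,1]$ stays there, and $\E w_t\to\frac13\ne w^*$.
\item Take $f_1=\frac12w^2$ and $f_2=\frac92w^2$, with $H_t=9$ if index $1$ is drawn and $H_t=1$ otherwise. In a long SVRG inner loop, the mean iterate tends to $-\frac{16}9w^s$.
\end{itemize}
Their L-BFGS routine meets the independence requirement if each curvature pair is first used one local step later. We claim nothing for matrices that depend on the current batch.

\smallskip\noindent\textbf{Large batches:} The original proofs bound $\E\|\hv_t\|^2$ by a multiple of $G/b$, although only the variance decreases with $b$. As a result their conditions place no limit on $\gamma\tau$ as $b\to\infty$, and all three statements can fail. Take $f_i=\frac12\|w\|^2$, $H_t=I$, two alternating parties, and $\hw_t=w_0$ for $k$ epochs, so that $\tau=2k$. Each algorithm then reaches $(1-\gamma k)w_0$. Fix $\epsilon=e_0/2$, a small $\gamma$, and then a large $k\ge3/\gamma$. The error grows, yet the original conditions hold for large $b$ (for SGD, enlarge $G$ until the prescribed step size equals $\gamma$). Some bound like \eqref{eq:S1} or \eqref{eq:S2} is therefore necessary.

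\begin{proposition}\label{prop:orig}
Suppose $\|\nabla_\ell f_i\|^2\le G$ at the iterates and the points read. The three convergence theorems of \citet{zhang2021a}, as restated in Appendix D, hold with their own step sizes and epoch counts, provided that \eqref{eq:S1} holds for SGD and \eqref{eq:S2} for SVRG and SAGA. This proviso follows from the original conditions whenever $\epsilon\le qG/(2\mu b)$, and it can be dropped when $b=1$.
\end{proposition}

\section{Conclusion}
One weighted descent inequality gives the convergence rates of all three AsySQN-type algorithms. Anchored at the start of each epoch, it gives the rate of AsySQN-SGD. Anchored at the worst point read, it gives linear rates for AsySQN-SVRG and -SAGA without any bound on the gradients.

\appendix
\section*{Appendix A: Proof of Theorem \ref{thm:sgd}}
We begin with notation and a lemma shared by the three proofs. Write $\|x\|_H^2=x^\top Hx$ and
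\[
g_t=\nabla_{\psi(t)}f(\hw_t),\qquad P_t=\gamma\,\E\|g_t\|_{H_t}^2,\qquad V_t=h^2\,\E\|\hv_t-g_t\|^2 .
\]
Given the past, $\hv_t$ has mean $g_t$. So $\Delta_t$ is the sum of its conditional mean, whose mean square is at most $hP_t$, and a martingale difference, whose mean square is at most $V_t$. Cauchy--Schwarz for the means and orthogonality for the differences give, for any fixed set $J$ and fixed signs,
\begin{equation}\label{eq:move}
\E\|\Delta_t\|^2\le hP_t+V_t,\qquad
\E\Big\|\sum_{u\in J}\pm\Delta_u\Big\|^2\le2\sum_{u\in J}\big(|J|hP_u+V_u\big).
\end{equation}

Either step size bound gives $r\le1/4$. Fix $\upsilon$ and $\rho\in[1-r,1)$, and for a sequence $X=(X_t)$ define the weighted sum
\[
\W[X]=\sum_{k<\upsilon}\rho^{\upsilon-1-k}\sum_{t\in K_k}X_t,\qquad\text{so that}\qquad \W[1]\le\frac{\eta}{1-\rho}.
\]
If $X\ge0$, $J(t)\subseteq[t-m,t+m')\cap[0,t_\upsilon)$ and $rm\le1/2$, then
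\begin{equation}\label{eq:shift}
\W\Big[\sum_{u\in J(t)}X_u\Big]\le2(m+m')\,\W[X].
\end{equation}
Indeed, each $u$ lies in at most $m+m'$ of the sets $J(t)$. For each such $t$, the weight of $t$ is at most $\rho^{-m}\le(1-rm)^{-1}\le2$ times the weight of $u$.

\begin{lemma}\label{lem:epoch}
Let the anchors $a_k$ be bounded random points with $e(a_k)\ge e_k$. For $t\in K_k$ put
\[
R_t=\Lm\E\|\Delta_t\|^2+\gamma\sigma_1L^2\,\E\|w_t-a_k\|^2+hL^2\,\E\|w_t-\hw_t\|^2-P_t .
\]
Then
\[
e_\upsilon+(\rho-1+r)\sum_{k<\upsilon}\rho^{\upsilon-1-k}e(a_k)\le\rho^\upsilon e_0+\tfrac12\W[R].
\]
\end{lemma}
\begin{proof}
Let $t\in K_k$, $\ell=\psi(t)$ and $x=\nabla_\ell f(w_t)$. Block smoothness and Assumption~\ref{as:H} give
\[
2e(w_{t+1})-2e(w_t)\le-2\gamma\,\E\,x^\top H_tg_t+\Lm\E\|\Delta_t\|^2 .
\]
By polarization,
\[
-2x^\top H_tg_t=\|x-g_t\|_{H_t}^2-\|x\|_{H_t}^2-\|g_t\|_{H_t}^2
\le\sigma_2L^2\|w_t-\hw_t\|^2-\sigma_1\|x\|^2-\|g_t\|_{H_t}^2 .
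\]
Moreover $\|x\|^2\ge\frac12\|\nabla_\ell f(a_k)\|^2-L^2\|w_t-a_k\|^2$. This holds for every outcome, so $a_k$ may depend on later batches. Hence
\begin{equation}\label{eq:step}
e(w_{t+1})-e(w_t)\le-\tfrac{\gamma\sigma_1}{4}\,\E\|\nabla_{\psi(t)}f(a_k)\|^2+\tfrac12R_t .
\end{equation}
Sum over $K_k$. Every block occurs, and $\|\nabla f\|^2\ge2\mu(f-f(w^*))$ by strong convexity, so
\[
e_{k+1}\le e_k-r\,e(a_k)+\tfrac12\sum_{t\in K_k}R_t\le\rho e_k-(\rho-1+r)\,e(a_k)+\tfrac12\sum_{t\in K_k}R_t .
\]
Unrolling this recursion proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Take $a_k=w_{t_k}$ and $\rho=1-r$. We have $V_t\le\bar V:=h^2G/b$. By Cauchy--Schwarz and the first bound in \eqref{eq:move},
\[
\E\|w_t-a_k\|^2\le\eta^2\bar V+\eta h\sum_{u\in[t_k,t)}P_u,\qquad
\E\|w_t-\hw_t\|^2\le\tau^2\bar V+\tau h\sum_{u\in D(t)}P_u .
\]
Both $(2r\eta)^2$ and $(2r\tau)^2$ are at most $h\bar L\le1/2$, so \eqref{eq:shift} applies to both sums, with $m'=0$. Therefore
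\[
\W[R]\le\bar L\bar V\,\W[1]+(2h\bar L-1)\,\W[P]\le\bar L\bar V\eta/r .
\]
Lemma~\ref{lem:epoch} gives $e_\upsilon\le(1-r)^\upsilon e_0+\bar L\bar V\eta/(2r)$, which is the stated bound. The epoch count follows from $1-r\le\exp(-r)$.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:svrg}}
The next lemma serves both variance-reduced algorithms. Define
\[
\phi_i(w)=f_i(w)-f_i(w^*)-\nabla f_i(w^*)^\top(w-w^*),\qquad
\he_t=e(\hw_t),\qquad N_t=\frac1n\sum_i\E\,\phi_i(\tw_{t,i}).
\]
The functions $\phi_i$ are nonnegative, and their average is $f-f(w^*)$.

\begin{lemma}\label{lem:vr}
For the estimator \eqref{eq:vr}, if \eqref{eq:S2} holds and $\rho\in[1-r,1)$, then
\[
e_\upsilon\le\rho^\upsilon e_0+\frac z\eta\,\W[N]-\frac{\rho-1+r-z}{\eta}\,\W[\he\,].
\]
\end{lemma}
\begin{proof}
Among $w_{t_k}$ and the points $\hw_t$ with $t\in K_k$, let $a_k$ be one with the largest value of $e$. Since $e$ is an expectation, the index of this choice is nonrandom. By construction,
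\begin{equation}\label{eq:worst}
\W[\he\,]\le\eta\sum_{k<\upsilon}\rho^{\upsilon-1-k}e(a_k).
\end{equation}

Next we bound $\W[R]$. Let $m=\eta+\tau$, so that $rm\le hLm\le1/8$. For $t\in K_k$, the difference $w_t-a_k$ is a signed sum of at most $m$ distinct steps, with indices in $[t_k-\tau,t_{k+1})\subseteq[t-m,t+\eta)$. The difference $w_t-\hw_t$ is a sum of steps with indices in $[t-\tau,t)$. The windows $[t-m,t+\eta)$ and $[t-\tau,t)$ have total length $2m$. By \eqref{eq:move}, \eqref{eq:shift} and then \eqref{eq:S2},
\begin{equation}\label{eq:R}
\W[R]\le L\,\W[hP+V]+8hL^2m\,\W[mhP+V]-\W[P]\le2L\,\W[V].
\end{equation}

It remains to bound the variance. A step of $-\nabla_\ell\phi_i/\Lm$ in block $\ell$ lowers $\phi_i$ by at least $\|\nabla_\ell\phi_i\|^2/(2\Lm)$. Since $\phi_i\ge0$, it follows that $\|\nabla_\ell\phi_i\|^2\le2\Lm\phi_i$. The $b$ indices are independent, and a variance is at most a second moment, so with $\ell=\psi(t)$,
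\begin{equation}\label{eq:V}
LV_t\le\frac{Lh^2}{bn}\sum_i\E\|\nabla_\ell\phi_i(\hw_t)-\nabla_\ell\phi_i(\tw_{t,i})\|^2\le\frac z\eta\,(\he_t+N_t).
\end{equation}
Substitute \eqref{eq:worst}--\eqref{eq:V} into Lemma~\ref{lem:epoch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:svrg}]
In an inner loop, $N_t=e_0=e(w^s)$ for all $t$. Lemma~\ref{lem:vr} with $\rho=1-r+z$ gives
\[
e(w^{s+1})\le\Big(\rho^\upsilon+\frac z{r-z}\Big)e(w^s)\le\Big(\frac14+\frac13\Big)e(w^s)\le\frac34\,e(w^s).\qedhere
\]
\end{proof}

\section*{Appendix C: Proof of Theorem \ref{thm:saga}}
\begin{proof}
The first iteration $t$ of each party has $N_t=e_0$ and weight $\rho^{\upsilon-1}$. Let $t<t'$ be consecutive iterations of one party. Given the past, each index belongs to $\I_t$ with probability $p$, so
\[
N_{t'}=(1-p)N_t+p\,\he_t .
\]
Since $t$ and $t'$ lie in the same or in adjacent epochs, the weight of $t'$ is at most $1/\rho$ times that of $t$. Summing over all iterations,
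\[
\rho\,\W[N]\le q\rho^\upsilon e_0+(1-p)\W[N]+p\,\W[\he\,],\qquad\text{so}\qquad
\W[N]\le\frac{\eta\rho^\upsilon e_0+p\,\W[\he\,]}{\rho-1+p}.
\]
Condition \eqref{eq:saga} implies $\rho\ge1-r$, so we may insert this bound into Lemma~\ref{lem:vr}. By \eqref{eq:saga} again, the resulting coefficient of $\W[\he\,]$ is nonpositive. What remains is the claim.
\end{proof}

\section*{Appendix D: Proof of Proposition \ref{prop:orig}}
We restate the original conditions in our notation and compare constants. Put $L_0=\Lm+\gamma\sigma_1L^2\eta^2$, and call $\epsilon$ \emph{small} if $\epsilon\le qG/(2\mu b)$. Every iterate satisfies $f-f(w^*)\le\|\nabla f\|^2/(2\mu)\le qG/(2\mu)$, so for $b=1$ only small $\epsilon$ needs a proof. We use $q\le\eta$ and $2r\le h\mu$ freely.

\smallskip\noindent\textbf{SGD:} The original step size is the one that makes the last term in Theorem~\ref{thm:sgd} equal to $\epsilon/2$, and the original epoch count is ours. For small $\epsilon$ we get $h\bar L=\epsilon\mu\sigma_1b/(2\sigma_2\eta G)\le1/4$, which gives \eqref{eq:S1}.

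\smallskip\noindent\textbf{SVRG:} Let $C=h^2L_0/2$ and $z'=16L^2\eta C/\mu$. The original conditions are
\[
r-z'>0,\qquad z'\le r-z',\qquad
\gamma^3\Big(\big(\tfrac{\sigma_1}2+\tfrac{2C}\gamma\big)\tau^2+\tfrac{4C}\gamma\eta^2\Big)\frac{9\eta L^2\sigma_2^2G}{b(r-z')}\le\frac\epsilon8 .
\]
The first is misprinted with the opposite sign. The counts are $\frac{\log0.25}{\log(1-r+z')}$ inner epochs and $\log\frac{2e(w^0)}\epsilon/\log\frac43$ outer loops. Since $z\le z'/2\le r/4$, Theorem~\ref{thm:svrg} shows that these counts suffice. The second condition gives $hL\eta\le1/32$. The third gives $72(hL\tau)^2\eta G/(\mu b)\le\epsilon$, so $hL\tau\le1/12$ for small $\epsilon$. Together these imply \eqref{eq:S2}.

\smallskip\noindent\textbf{SAGA:} Let $c_1=h^2L^2L_0\eta/b$, $c_2=4\eta c_1/n$, $B=\frac{r\mu}2-2c_1-c_2$ and
\[
c_0=\Big(\frac{\tau^2}2+(9\tau^2+8\eta^2)hL_0\Big)\frac{h^3L^2\eta G}{b}.
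\]
The original theorem takes $\rho\in(1-\frac1n,1)$, and its epoch count is defined only if $\rho>1-r/2$. With $\omega=1/(1-n(1-\rho))\ge1$, its conditions are $r<2$ and
\[
\frac L2\cdot\frac{2c_0}{r(1-\rho)B}\le\frac\epsilon2,\qquad
2c_1+c_2\big(2+(n-1)\omega\big)\le\frac{r\mu}2,\qquad
c_2+c_1\big(3+(n-1)\omega\big)\le\frac{r\mu}2 .
\]
Its count is $\log\frac{2\Pi e_0}\epsilon/\log\frac1\rho$, where $\Pi=\frac L2\cdot\frac{2\rho-1+r/2}{(\rho-1+r/2)B}$. In both places we have restored a factor $L/2$ that is lost at the end of the original proof. Without it, replacing $(f,\gamma,\epsilon)$ by $(cf,\gamma/c,c\epsilon)$ makes the count negative for large $c$.

We have $c_1\ge z\mu/4$ and, since $\eta\ge2$, $c_2\ge2z\mu/n$. Also $\frac2n(2+(n-1)\omega)\ge1+\omega$, because $n\ge2$ and $\omega\ge1$. The middle condition therefore gives $z(1+\omega)\le r/2<\rho-1+r$. Since $p\ge1/n$, we have $p/(\rho-1+p)\le\omega$, so \eqref{eq:saga} holds. The last condition gives $z/(\rho-1+p)\le zn\omega\le4r$. Under \eqref{eq:S2} we have $r\le1/16$ and $\Pi\ge L/(r\mu)\ge1$. Theorem~\ref{thm:saga} then gives $e_\upsilon\le2\rho^\upsilon e_0\le\epsilon$ at the original count.

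Finally, the first condition forces
\[
\epsilon\ge\frac{8Lc_0}{r^3\mu}\ge(32\tau^2+512hL\eta)\frac{\eta G}{\mu b}.
\]
For small $\epsilon$ this means $\tau=0$ and $hL\eta\le2^{-10}$, which gives \eqref{eq:S2}. In particular, the original conditions exclude small $\epsilon$ as soon as there is a delay, while Theorem~\ref{thm:saga} has no such restriction.

\smallskip\noindent\textbf{Stopping inside an epoch:} So far we have stopped at the end of an epoch, as the original proofs do. Now let $T$ be any time by which $\upsilon$ epochs are complete. Cut $[0,T)$ from the right into shortest intervals that visit every party. By induction, the $j$-th from the right starts no earlier than $t_{\upsilon-j}$, so there are $\upsilon'\ge\upsilon$ of them. Use these as the epochs. Fewer than $\eta$ initial iterations are left over. Give them weight $\rho^{\upsilon'}$ and anchor $w_0$, and drop the gradient term in \eqref{eq:step} for them. Lemma~\ref{lem:epoch}, inequality \eqref{eq:shift} and the bounds on $\W[1]$ and $\W[N]$ remain valid. Hence so does Theorem~\ref{thm:sgd}.

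In Lemma~\ref{lem:vr}, only \eqref{eq:worst} is affected. Let $\Lambda$ be the sum of $\|\Delta_t\|$ over the leftover iterations. The points read and the reference points used in them lie within $\Lambda$ of $w_0$ and of each other. So \eqref{eq:vr} gives $\Lambda\le\eta h(\|\nabla f(w_0)\|+2L\Lambda)$, and \eqref{eq:S2} gives $\Lambda\le\|\nabla f(w_0)\|/(6L)$. By smoothness and $\|\nabla f\|^2\le2L(f-f(w^*))$, these iterations have $\he_t\le2e_0$. The right side of \eqref{eq:worst} thus gains $2\eta\rho^{\upsilon'}e_0$, and that of Lemma~\ref{lem:vr} gains at most $2r\rho^{\upsilon'}e_0\le\frac18\rho^{\upsilon'}e_0$. The factors $3/4$ for SVRG and $2$ for SAGA absorb this, since $\frac98\cdot\frac14+\frac13\le\frac34$ and $\frac98+\frac14\le2$. \qed

\end{document}
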